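# A Sharp Threshold for Debiasing Dirichlet Process Mixtures under Length Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density can be estimated from length biased data by fitting a Dirichlet process mixture of log-normals and dividing the fit by $y$. Hatjispyros, Nicoleris and Walker (2015) showed that this step preserves $L_1$ consistency when the locations and variances of the components lie in a compact set. We study how far compactness can be relaxed. The base measure is normal in the location and, independently, has a regular variance density with tail $\exp(-v^{p+o(1)})$. The critical exponent is $p^*=(7+\sqrt{33})/4=3.186\ldots$. For $p>p^*$, debiasing preserves consistency whenever the target has moments of orders $-\delta$ and $1+\delta$ for some $\delta>0$. For every $p<p^*$ it fails at one explicit log-normal mixture with all moments finite. There the biased density is estimated consistently, while along a subsequence the debiased posterior moves to the largest possible $L_1$ distance from the truth.

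*Keywords:* Bayesian nonparametric inference; Length biased sampling; Posterior inconsistency; Sign changes.

## 1. Introduction

Let $f$ be a density on $(0,\infty)$ with finite mean. In length biased sampling the independent observations $Y_1,\ldots,Y_n$ have density $g(y)\propto yf(y)$, so that
$$f(y)=\frac{y^{-1}g(y)}{\int_0^\infty z^{-1}g(z)\,dz}.\tag{1}$$
Classical estimators are given by Vardi (1982) and Jones (1991). Hatjispyros et al. (2015) place a Dirichlet process mixture of log-normals on $g$, and apply (1) to the posterior predictive density $g_n$ to obtain an estimate $f_n$.

Their consistency theorem concerns mixtures over both parameters $(\mu,\sigma^2)$. It states that $d_1(g_n,g_0)\to0$ implies $d_1(f_n,f_0)\to0$, where $g_0,f_0$ are the true densities and $d_1$ is the $L_1$ distance. The proof assumes that $|\mu|$, $\sigma$ and $1/\sigma$ are bounded, under both the prior and the true mixing distribution. Since a component contributes a factor $e^{\sigma^2/2}$ to the integral in (1), one might expect exponential moments of $\sigma^2$ to be an adequate substitute.

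They are not. Take a normal base measure for $\mu$ and an independent one for $v=\sigma^2$, with density $\exp(-v^{p+o(1)})$ at infinity and satisfying the mild condition (H1) below. Let $p^*=(7+\sqrt{33})/4$ be the larger root of $p+1/p=7/2$. We prove the following.

* If $p>p^*$ and $\int(y^{-\delta}+y^{1+\delta})f_0(y)\,dy<\infty$ for some $\delta>0$, consistency passes from $g$ to $f$. This holds for the predictive density and for the posterior, and $g_0$ need not be a mixture (Theorem 1).
* There is one log-normal mixture $g_0$, with moments of all real orders, at which every such prior with $p<p^*$ fails. Almost surely the posterior is consistent for $g_0$, but along a fixed subsequence the posterior mean of $d_1(f,f_0)$ tends to $2$. The same is true of $d_1(f_n,f_0)$ when $f_n$ exists (Theorem 2).

Thus even the tail $\exp(-\sigma^6)$ is too heavy, whereas $\exp(-\sigma^7)$ is light enough.

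The issue is the posterior behavior of an exponential moment of a normal mixture. Fabrizi and Trivisano (2012) study when posterior moments of a single log-normal mean exist. Chae et al. (2021) bound polynomial moments for Dirichlet location mixtures with a deterministic bandwidth and a smooth sub-Gaussian truth; their counterexample to Wasserstein consistency has a two-point prior depending on $n$. Li et al. (2019) show that the tail index is often inconsistently estimated because the prior fixes its value. In our example the prior does not depend on $n$, the truth is in its Kullback–Leibler support, and a sample mean estimates the integral in (1) at rate $n^{-1/2}$. We know of no earlier threshold for this problem.

Section 2 gives two approximation results. Section 3 describes the model and bounds its marginal likelihood. The example is in Section 4 and a discussion in Section 5. The two theorems are stated in full and proved in the Appendix.

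## 2. Supporting theory and methodology

From now on all densities are written on the scale $x=-\log y$, which leaves $d_1$ unchanged. Log-normals become normals, and $\phi_v$ denotes the ${\rm N}(0,v)$ density. Put
$$M_\beta(g)=\int e^{\beta x}g(x)\,dx,\qquad\text{so that}\qquad f(x)=\frac{e^xg(x)}{M_1(g)}.$$
For $\beta>1$, the triangle inequality and Hölder's inequality give
$$d_1(f,f_0)\le\frac{2\int e^x|g-g_0|\,dx}{M_1(g_0)}\le\frac{2\{M_\beta(g)+M_\beta(g_0)\}^{1/\beta}}{M_1(g_0)}\,d_1(g,g_0)^{1-1/\beta}.\tag{2}$$
Throughout, $L=\log n$, and $C$ denotes a constant that may change from line to line but does not depend on $n$.

By (2), we have to control exponential moments, and the danger comes from components with large variance. A wide normal density can be imitated by many narrow ones. Our two lemmas bound the cost of doing so from both sides. The first is the trapezoidal rule.

**Lemma 1.** *Let $n\ge2$, $u\ge1$, $\Delta=\sqrt{u/L}$ and $q=\phi_{2u}*\rho$, where $\rho$ is a probability measure. There are $a_k\ge0$, $k\in\mathbb Z$, with $\sum a_k\le1$ and*
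$$\sum_k a_k\phi_u(x-k\Delta)\ge(1-2n^{-2})\,q(x)\quad\text{for all }x.$$
*The terms with $|x-k\Delta|\ge4\sqrt{uL}$ contribute at most $n^{-8}$.*

**Proof.** For $v\ge u/2$ and any $z$, Poisson summation gives
$$\Big|\Delta\sum_k\phi_v(k\Delta-z)-1\Big|\le2\sum_{j\ge1}n^{-\pi^2j^2}\le n^{-2}.$$
Take $a_k=\Delta(\phi_u*\rho)(k\Delta)/(1+n^{-2})$ and use the identity
$$\phi_u(k\Delta-z)\,\phi_u(x-k\Delta)=\phi_{2u}(x-z)\,\phi_{u/2}\big(k\Delta-(x+z)/2\big).$$
The last claim follows from $\phi_u(4\sqrt{uL})\le n^{-8}$. ∎

For equal variances, lower bounds on finite mixture approximation are given by Ma et al. (2024). We need a bound for arbitrary variances in which each component is charged according to its own width. Counting zeros along the heat flow is an idea of Kalai et al. (2010). Comparison with an alternating function goes back to de la Vallée Poussin; for Gaussian sums see also *Sharp Gaussian Approximation on the Line* (2026). We make the comparison once for each dyadic range of variances.

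**Lemma 2.** *Let $G(x)=\sum_{j=1}^m a_j\phi_{v_j}(x-\mu_j)$ with all $a_j>0$. Put $S=\sum_j\sqrt{v_j}$ and $K=1+\lceil\log_2m\rceil$. For $T\ge K$, with $|\cdot|$ denoting Lebesgue measure,*
$$\big|\{x:\ |1-G(x)|\le\tfrac12e^{-T}\}\big|\le45\,K^{3/2}\,S/\sqrt T.$$

**Proof.** Let $Z(q)$ be the supremum of those $k$ for which there are $x_0<\cdots<x_k$ with $q(x_{i-1})q(x_i)<0$ for all $i$. We use the variation diminishing property: $Z(\phi_v*q)\le Z(q)$ for bounded measurable $q$ (Karlin, 1968). It implies
$$Z\Big(\phi_v*q-\sum_{j=1}^ka_j\phi_v(\cdot-\mu_j)\Big)\le Z(q)+2k.\tag{3}$$
Indeed, for small $\epsilon$ the function $q-\sum_j(a_j/\epsilon)\mathbf 1_{[\mu_j,\mu_j+\epsilon]}$ is negative on $k$ intervals and equals $q$ elsewhere, so it has at most $Z(q)+2k$ sign changes. Convolve it with $\phi_v$ and let $\epsilon\to0$, noting that $Z$ is lower semicontinuous under pointwise limits.

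For $t\ge0$ define
$$R_t=1-\sum_{j:\,v_j>t}a_j\phi_{v_j-t}(\cdot-\mu_j),\qquad m(t)=\#\{j:v_j>t\}.$$
Let $t'<t$ and let $\omega$ be bounded and measurable. Split $[t',t]$ at the $v_j$ it contains and apply (3) on each piece. This gives
$$Z(R_{t'}-\phi_{t-t'}*\omega)\le Z(R_t-\omega)+2\{m(t')-m(t)\}.\tag{4}$$
Since $R_t=1$ for large $t$, it follows that $Z(R_t-y)\le2m(t)$ for every $t$ and every constant $y$.

Put $a=T/K\ge1$, $t_i=4^{-i}S^2$ for $0\le i<K$, and $t_K=0$. Write $m_i=m(t_i)$. An analytic function has countably many critical values. So we can choose $\theta\in(1/2,1)$ such that, with $\delta_i=\theta e^{-ia}$, neither $\delta_i$ nor $-\delta_i$ is a critical value of $R_{t_i}$. Then $|R_{t_i}|=\delta_i$ has at most $4m_i$ solutions. As $R_{t_i}\to1$ at $\pm\infty$, the set
$$E_i=\{x:|R_{t_i}(x)|\le\delta_i\}$$
consists of at most $2m_i$ compact intervals. Note that $E_0$ is empty.

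Fix $i<K$ and put $\tau=\pi\sqrt{(t_i-t_{i+1})/(2a)}$. Let $\omega$ be the square wave equal to $(-1)^k\delta_i$ on $[k\tau,(k+1)\tau)$. The function $R_{t_i}-\omega$ can change sign only where $|R_{t_i}|=\delta_i$, or at a point of $\tau\mathbb Z\cap E_i$. Hence
$$Z(R_{t_i}-\omega)\le|E_i|/\tau+6m_i.$$
By its Fourier series, the value of $\phi_{t_i-t_{i+1}}*\omega$ at $(k+\frac12)\tau$ is
$$(-1)^k\,\delta_i\,\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}e^{-(2j+1)^2a}.$$
This has sign $(-1)^k$ and modulus at least $\delta_i(4/\pi)(e^{-a}-e^{-9a}/3)>\delta_{i+1}$. Thus $R_{t_{i+1}}-\phi_{t_i-t_{i+1}}*\omega$ alternates in sign along these midpoints within each interval of $E_{i+1}$. It therefore has at least $|E_{i+1}|/\tau-4m_{i+1}$ sign changes. By (4),
$$|E_{i+1}|\le|E_i|+10\,m_{i+1}\tau.$$

Finally, $m_{i+1}\sqrt{t_i}\le2S$. For $i<K-1$ this holds because $m_{i+1}\sqrt{t_{i+1}}\le S$, and for $i=K-1$ by the choice of $K$. Summing over $i$ gives $|E_K|\le20\pi KS/\sqrt{2a}\le45K^{3/2}S/\sqrt T$. The set in the statement is contained in $E_K$. ∎

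## 3. The model and inference

The observations are $X_i=-\log Y_i$ and the model is
$$g_P(x)=\int\phi_v(x-\mu)\,P(d\mu,dv),\qquad P\sim{\rm DP}(c,P_0),\qquad P_0={\rm N}(0,s^{-1})\times H,$$
with $c,s>0$ fixed. We always assume the following.

* **(H1)** $H$ has a positive continuous density $h$ on $(0,\infty)$ and a finite mean. For some $\kappa>0$, $H((0,v])\le\exp(-v^{-\kappa})$ for all small $v$.
* **(H2)** For some $p\in[0,\infty)$, $h(v)=\exp(-v^{p+o(1)})$ as $v\to\infty$.

An inverse gamma law with shape greater than one has $p=0$, an inverse Gaussian law has $p=1$, and $h(v)\propto\exp(-1/v-v^p)$ gives any $p>0$.

We use the representation $P=\sum_jW_j\delta_{(\mu_j,v_j)}$ of Sethuraman (1994). The atoms are i.i.d. from $P_0$, and the weights come from independent beta$(1,c)$ stick-breaking. Then
$$M_\beta(g_P)=\sum_jW_j\exp(\beta\mu_j+\beta^2v_j/2).$$
Almost surely the weights decay geometrically and $|\mu_j|+v_j=o(j)$. So this sum is finite and the debiased density $f_P$ exists.

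Write $l(g)=\prod_{i\le n}g(X_i)$. Let $\Pi,{\rm E}$ denote prior probability and expectation, with the data held fixed, and let $\Pi_n,{\rm E}_n$ be their posterior versions. Put $P_n={\rm E}_nP$ and $g_n=g_{P_n}$.

The estimate $f_n$ exists when $M_1(g_n)<\infty$. This holds if $p>1$, by the Cauchy–Schwarz inequality and the bounds
$${\rm E}\,l(g_P)^2\le\int v^{-n}\,dH,\qquad{\rm E}\,M_1(g_P)^2\le\int e^{2\mu+v}\,dP_0.$$
It fails if $p<1$, because $P_n\ge cP_0/(c+n)$.

The next lemma is a prior mass estimate of the usual kind.

**Lemma 3.** *Fix $p'>p$ and let $n$ be large. Let $1\le m\le L^2$, and for $j\le m$ let $|z_j|\le L^2$, $1\le u_j\le L^2$ and $a_j\ge0$, with $a=\sum a_j\le1$. There is an event, determined by $(W_j,\mu_j,v_j)_{j\le m}$ and of prior probability at least*
$$\exp\Big\{-C\sum_{j\le m}(L+z_j^2+u_j^{p'})\Big\},$$
*on which, for all $|x|\le L^2$,*
$$g_P(x)\ge(1-2/n)\Big\{\sum_{j\le m}(a_j+n^{-2})\phi_{u_j}(x-z_j)+(1-a)g_{P'}(x)\Big\}.$$
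*Here $P'$, the normalized remainder of $P$, is a ${\rm DP}(c,P_0)$ independent of the event.*

**Proof.** Require, for $j\le m$,
$$W_j-(1-1/n)a_j\in[n^{-2},2n^{-2}],\qquad\mu_j-z_j\in[0,n^{-2}],\qquad v_j-u_j\in[0,n^{-2}].$$
With $r_k=1-\sum_{j\le k}W_j$, this forces $r_m\ge(1-1/n)(1-a)+1/(2n)$. The logarithm of each kernel changes by $O(L^4/n^2)$, so the inequality holds.

On this set the density of the weights is $c^mr_m^{c-1}/\prod_{k<m}r_k\ge c^m(2n)^{-c}$. Also $h(v)\ge\exp(-Cv^{p'})$ for $v\ge1$. The probability bound follows. ∎

**Lemma 4.** *Fix $p'>p$ and $C_0>0$. Let $n$ be large and $\max_{i\le n}|X_i|\le C_0L$. Uniformly over $u\in[1,L]$, $a\in[0,1]$ and densities $q=\phi_{2u}*\rho$,*
$${\rm E}\,l\big(aq+(1-a)g_P\big)\le\exp\big\{CL^{3/2}u^{-1/2}(L^2+u^{p'})\big\}\;{\rm E}\,l(g_P).$$

**Proof.** In Lemma 1 keep the $O(L^{3/2}u^{-1/2})$ points with $|k\Delta|\le(C_0+4)L$. Apply Lemma 3 to them, with weights $aa_k$. At each observation the omitted terms total at most $n^{-8}$, while the extra weight $n^{-2}$ on the nearest grid point supplies at least $n^{-3}$. So on the event of Lemma 3,
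$$l(g_P)\ge(1-3/n)^n\,l\big(aq+(1-a)g_{P'}\big).$$
Take expectations, using the independence of $P'$. ∎

These bounds suggest the value of $p^*$. A component of weight near $1/n$ can upset $M_1$ once its variance is of order $L$. It costs about $L^p$ in log prior probability. Imitating it with components of variance $u$ costs about $L^{3/2}u^{-1/2}(L^2+u^p)$, which is of order $L^{7/2-1/p}$ at $u=L^{2/p}$. The two costs balance at $p=p^*$. Lemma 2 is what will exclude cheaper imitations that mix many different variances.

## 4. An illustration

### 4.1 The example

For an integer $n\ge100$ put
$$\lambda=\log L,\qquad V=L\lambda,\qquad D=L/\lambda,\qquad A=L/\lambda^5,\qquad w=e^A/n.\tag{5}$$
Note that $D^2/V=A\lambda^2$, and that any fixed positive power of $e^A$ eventually exceeds any fixed power of $L$.

Let $n_1=100$ and $n_{i+1}=\lceil e^{n_i}\rceil$. A subscript $i$ denotes the value of a quantity at $n=n_i$. Let $Q_i$ be the ${\rm N}(-D_i,V_i-2)$ law conditioned on $[-2D_i,0]$, and define
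$$g_0=\phi_2*\Big(w_0\delta_0+\sum_{i\ge1}w_iQ_i\Big),\qquad w_0=1-\sum_{i\ge1}w_i>\tfrac12.\tag{6}$$
Since $A_i+D_i=o(L_i)$, we have $M_\beta(g_0)<\infty$ for every real $\beta$.

### 4.2 Remarks

* On the original scale, (6) is a mixture of log-normals that all have $\sigma^2=2$. It does not depend on $c$, $s$ or $H$.
* We have $g_0(x)\le\phi_2(x)$ for $x\ge0$. So the truth has at most a log-normal tail near $y=0$, where the weight $1/y$ is unbounded. The failure is caused by rare *large* values of $Y$.
* At sample size $n_i$, the $i$th term of (6) looks like a single normal component of variance $V_i$. Its truncation lies beyond the range of the data, yet this truncation is what keeps $M_1(g_0)$ finite.

## 5. Discussion

For the priors of Section 3, and targets with moments of orders $-\delta$ and $1+\delta$, the compactness assumption of Hatjispyros et al. (2015) can be replaced by the tail condition $p>p^*$. The number $p^*$ cannot be lowered. Their Metropolis step has $f_n$ as its stationary density, so it cannot correct the failure.

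The results also apply without length bias. The base measure is symmetric in $\mu$, so we may reflect $x$. The reflected example shows that for $p<p^*$ the posterior for the *mean* of a Dirichlet mixture of log-normals can diverge along a subsequence, although the posterior for the density is consistent.

We do not decide the case $p=p^*$, nor treat dependent base measures or a variance shared by all components. The example concerns very large sample sizes, and we make no claim about moderate ones.

## Appendix: Asymptotics

The observations are i.i.d. from $g_0$ and the prior is that of Section 3. Since $d_1\le2$, posterior consistency for $g_0$ is the same as ${\rm E}_nd_1(g_P,g_0)\to0$, and likewise for $f_0$.

**Theorem 1.** *Let $p>p^*$. Suppose that $M_\alpha(g_0)$ and $M_{-\delta}(g_0)$ are finite for some $\alpha>1$ and $\delta>0$. For each $\beta\in(1,\alpha)$, almost surely, $\limsup_nM_\beta(g_n)<\infty$ and*
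$$d_1(f_n,f_0)=O\big(d_1(g_n,g_0)^{1-1/\beta}\big),\qquad{\rm E}_nd_1(f_P,f_0)=O\big(\{{\rm E}_nd_1(g_P,g_0)\}^{1-1/\beta}\big).$$

**Proof.** It suffices to bound $M_\beta(g_n)={\rm E}_nM_\beta(g_P)$. The other claims then follow from (2) and Hölder's inequality.

By the Borel–Cantelli lemma and the strong law, almost surely for all large $n$,
$$\max_{i\le n}|X_i|\le C_0L,\qquad n^{-1}\sum_{i\le n}e^{\alpha X_i}\le C.$$
Fix such a sequence of observations. As $p>7/2-1/p$, we can choose $1<r<p<p'$ and $\gamma<1$ with $\gamma r>7/2-1/p'$. Put $U=L^\gamma$. We split
$$M_\beta(g_n)=\int e^{\beta\mu+\beta^2v/2}\,dP_n$$
into three ranges of $v$.

*Step 1: $v<4$.* The measure $(c+n)P_n$ is $cP_0$ plus the sum of the posterior laws of the $n$ latent parameters. Condition on the partition into clusters and on the cluster variances. The location of a cluster with $k$ observations and average $\bar x$ is then normal, with mean between $0$ and $\bar x$ and variance at most $1/s$. By convexity, $k$ times the conditional mean of $e^{\alpha\mu}$ is at most $e^{\alpha^2/(2s)}\sum(1+e^{\alpha X_i})$, the sum being over the cluster. Hence
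$$\int e^{\alpha\mu}\,dP_n\le C.\tag{7}$$
In particular the range $v<4$ contributes $O(1)$.

*Step 2: $v>U$.* Put $u=L^{2/p'}$. Since $\gamma r>3$, we have $U\ge2u$ for large $n$. So every kernel with $v>U$ has the form $\phi_{2u}*\rho$.

Given $P$, the first stick-breaking atom has law $P$. Therefore, for a Borel set $\mathcal B\subset\{v>U\}$,
$$P_n(\mathcal B)=\frac{{\rm E}\big[\mathbf 1_{\mathcal B}(\mu_1,v_1)\;l\big(W_1\phi_{v_1}(\cdot-\mu_1)+(1-W_1)g_{P'}\big)\big]}{{\rm E}\,l(g_P)}\le\exp(CL^{7/2-1/p'})\,P_0(\mathcal B).$$
The inequality is Lemma 4, applied conditionally on $(W_1,\mu_1,v_1)$. By (H2), this range contributes at most $C\exp(CL^{7/2-1/p'}-U^r)$, which tends to $0$.

*Step 3: $4\le v\le U$.* Write $g_P=Wg_++(1-W)g_-$. Here $W=P(v\ge4)$, and $g_+,g_-$ are the normalized mixtures over $v\ge4$ and $v<4$. Under the prior these three objects are independent. Also $W$ has a beta law, with $\Pi(W\le1/n)\ge n^{-c}/C$.

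Fix $t\in\mathbb R$ and let $\eta(x)=\Phi((x-t)/2)$, where $\Phi$ is the standard normal distribution function. Define
$$\Gamma=W\int\eta g_+,\qquad g'=\frac{g_P-W\eta g_+/2}{1-\Gamma/2}=aq+(1-a)g_-.$$
The density $q\propto(1-\eta/2)g_+$ and the weight $a$ depend only on $(W,g_+)$. We have
$$1-\eta(x)/2=\tfrac12+\tfrac12\int_{-\infty}^t\phi_4(x-z)\,dz.$$
For $v\ge4$, the product $\phi_v(x-\mu)\phi_4(x-z)$ is a multiple of a normal density with variance $4v/(4+v)\ge2$. Hence $q=\phi_2*\rho$ for some $\rho$.

For deterministic $(a,q)$, restricting to $W\le1/n$ gives
$${\rm E}\,l\big(aq+(1-a)g_P\big)\ge\Pi(W\le1/n)\,(1-1/n)^n\;{\rm E}\,l\big(aq+(1-a)g_-\big).$$
Apply Lemma 4 with $u=1$ and integrate over $(a,q)$, which is independent of $g_-$. The result is
$${\rm E}_n\{l(g')/l(g_P)\}\le\exp(CL^{7/2}).$$
On the other hand, $g'\ge g_P\,e^{\Gamma/2-\eta}$, because $1-\eta/2\ge e^{-\eta}$ for $\eta\in[0,1]$. Jensen's inequality now yields
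$$\frac n2\,{\rm E}_n\Gamma\le\sum_{i\le n}\eta(X_i)+CL^{7/2}.$$

Let $\Psi(t)$ be the mass given to $[t,\infty)$ by the part of $g_n$ with $4\le v\le U$. We have $\eta\ge1/2$ on $[t,\infty)$, and $\eta(x)\le e^{\alpha(x-t)+2\alpha^2}$ everywhere. This gives the first of the bounds
$$\Psi(t)\le Ce^{-\alpha t}+CL^{7/2}/n,\qquad\Psi(t)\le Ce^{\alpha^2U/2-\alpha t}.$$
The second follows from (7) and Markov's inequality. Both are uniform in $t$.

The contribution of this range is at most $1+\int_0^\infty\beta e^{\beta t}\Psi(t)\,dt$. Use the first bound for $t\le L/(2\alpha)$ and the second for larger $t$. Since $\beta<\alpha$ and $U=o(L)$, the integral is $O(1)$. ∎

**Theorem 2.** *Let $0\le p<p^*$ and let $g_0$ be given by (6). Almost surely, ${\rm E}_nd_1(g_P,g_0)\to0$ and $d_1(g_n,g_0)\to0$. Along $n=n_i$, however, almost surely*
$$\Pi_n\big\{M_1(g_P)>n^{(\log\log n)/16}\big\}\to1\qquad\text{and}\qquad{\rm E}_nd_1(f_P,f_0)\to2.$$
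*If $f_n$ exists, as it does for $p>1$, then also $d_1(f_n,f_0)\to2$ along $n=n_i$.*

**Proof.** In Steps 1–5, $n=n_i$ with $i$ large, and we use the notation (5). Choose exponents $b$ and $r$ as follows.

* If $p<3$, take $\max(p,2)<b<3$ and $r=0$.
* If $3\le p<p^*$, take $2<r<p<b$ with $b+1/r<7/2$.

In both cases $b<4$ and $\int e^{v^r}dH<\infty$. Put $B=L^b$.

*Step 1: removing the truncation.* Let $\rho$ be the normalization of $w_0\delta_0+\sum_{1\le k<i}w_kQ_k$. It is supported in $[-\lambda,0]$, because $2D_{i-1}\le L_{i-1}\le\lambda$. Define
$$g_*=(1-w)\,\phi_2*\rho+w\,\phi_V(\cdot+D).$$
Then
$$n\,d_1(g_*,g_0)\le4e^{A-A\lambda^2/2}+2n\sum_{k>i}w_k\le1/L.\tag{8}$$
Write ${\rm E}_*$ for expectation over a sample of size $n$ from $g_*$. In Steps 2–4 we show that
$${\rm E}_*\Pi_n\{M_1(g_P)\le e^{V/16}\}\le C/L.\tag{9}$$

*Step 2: the marginal likelihood.* Let $\Omega$ be the event that all observations lie in $[-2D,5\sqrt L]$. By normal tail bounds, its probability under $g_*$ is at least $1-1/L$.

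Apply Lemma 1 to $\phi_2*\rho$ with $u=1$, and keep the $O(L)$ points with $|k\Delta|\le9\sqrt L$. Give them weights $(1-w)a_k$, and add one component with weight $w$, location $-D$ and variance $V$. For $p'\in(p,b)$, Lemma 3 supplies an event of prior probability at least
$$\exp\{-C(L^2+V^{p'})\}=e^{-o(B)}.$$

On this event $g_P\ge(1-3/n)g_*$ throughout $[-2D,5\sqrt L]$. For $|x|\le5\sqrt L$ this follows as in Lemma 4. For $-2D\le x<-5\sqrt L$ it follows from $(\phi_2*\rho)(x)\le n^{-4}\le n^{-2}\phi_V(x+D)$. Consequently, on $\Omega$, every event $\mathcal C$ satisfies
$$\Pi_n(\mathcal C)\le e^B\Lambda(\mathcal C),\qquad\text{where}\quad\Lambda(\mathcal C)={\rm E}\{\mathbf 1_{\mathcal C}\,l(g_P)\}/l(g_*).\tag{10}$$

*Step 3: four properties of a posterior draw.* Write $\tilde g=\phi_1*g$, and put
$$F(x)=w\phi_{V+1}(x+D),\qquad J=[-D-D/\lambda,\,-D+D/\lambda],\qquad\epsilon=e^{-A/8},\qquad N=\lceil L^4\rceil.$$
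We claim that, for each of the following properties, the event $\mathcal C$ on which it fails satisfies ${\rm E}_*\mathbf 1_\Omega\Pi_n(\mathcal C)\le4/n$.

(a) $\sum_{j>N}W_j\le n^{-2}$.

(b) $\sum_{j\le N,\ \mu_j<-D/2}(s\mu_j^2/4+v_j^r)\le2B$.

(c) $\tilde g_P(-D/2)\le w$.

(d) $|\tilde g_P-F|\le\epsilon F$ on a subset of $J$ of measure at least $D/\lambda$.

Under the prior, $-\log\sum_{j>N}W_j$ is gamma with shape $N$ and rate $c$. So (a) fails with prior probability at most $(2cL)^N/N!\le e^{-2B}$. The exponential of the sum in (b) has prior mean at most $(1+Ce^{-sD^2/16})^N\le e$. So (b) fails with prior probability at most $e^{1-2B}$. Since ${\rm E}_*\Lambda(\mathcal C)=\Pi(\mathcal C)$, the claim for (a) and (b) follows from (10).

For (c) and (d) we use the square root argument of Walker (2004). Fix $x$. Let $\mathcal C=\{\tilde g_P(x)\ge y\}$ with $y>\tilde g_*(x)$, or $\mathcal C=\{\tilde g_P(x)\le y\}$ with $0<y<\tilde g_*(x)$. Any mixture $g$ of members of $\mathcal C$ satisfies the same inequality. As $\phi_1\le1$, the triangle inequality in $L_2(\phi_1(x-z)\,dz)$ gives
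$$\int(\sqrt g-\sqrt{g_*})^2\ge\zeta:=\big(\sqrt y-\sqrt{\tilde g_*(x)}\big)^2.$$
Adding the $k$th observation multiplies $\Lambda(\mathcal C)$ by $g(X_k)/g_*(X_k)$, where $g$ is such a mixture and depends only on earlier observations. Hence ${\rm E}_*\Lambda(\mathcal C)^{1/2}\le(1-\zeta/2)^n$. Using $\Pi_n\le\Pi_n^{1/2}$ and (10),
$${\rm E}_*\mathbf 1_\Omega\Pi_n(\mathcal C)\le e^{(B-n\zeta)/2}\le1/n\qquad\text{whenever }n\zeta\ge2B.\tag{11}$$

For $x\le-D/2$ we have $0\le\tilde g_*(x)-F(x)\le\phi_3(D/2-\lambda)\le n^{-2}$. In particular $\tilde g_*(-D/2)\le w/4$. Taking $y=w$ gives $n\zeta\ge e^A/4$, which proves the claim for (c).

For $x\in J$,
$$nF(x)\ge\frac{e^{A/2}}{\sqrt{2\pi(V+1)}}\ge e^{3A/8}.\tag{12}$$
Taking $y=(1\pm\epsilon)F(x)$ gives $n\zeta\ge n\epsilon^2F(x)/16\ge e^{A/8}/16$, so (11) applies for both signs. Integrating over $x\in J$ and using Markov's inequality proves the claim for (d).

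*Step 4: these properties force $M_1(g_P)>e^{V/16}$.* Suppose that (a)–(d) hold and that $M_1(g_P)\le e^{V/16}$. We have $\tilde g_P(x)=\sum_jW_j\phi_{v_j+1}(x-\mu_j)$. For $x\in J$, each of the following groups of terms contributes at most $1/n$.

1. The terms with $j>N$, by (a).
2. The terms with $v_j>V/2$ and $\mu_j\ge-v_j/4$. Here $\mu_j+v_j/2\ge V/8$, so their total weight is at most $M_1(g_P)e^{-V/8}\le e^{-V/16}$.
3. The terms with $v_j>V/2$ and $\mu_j<-v_j/4$. Here $x-\mu_j\ge v_j/4-2D\ge v_j/5$, so each kernel is at most $e^{-V/200}$.
4. The terms with $v_j\le V/2$ and $\mu_j\ge-D/2$. Here $(x-\mu_j)^2\ge(D/2+\mu_j)^2+D^2/16$. By (c), their total is at most $we^{-D^2/(32V)}=e^{A-A\lambda^2/32}/n$.

By (12), the four groups together contribute at most $\epsilon F(x)$. The remaining indices form the set
$$I=\{j\le N:\ v_j\le V/2,\ \mu_j<-D/2\}.$$
Put $G(x)=\sum_{j\in I}W_j\phi_{v_j+1}(x-\mu_j)/F(x)$. By (d), $|1-G|\le2\epsilon\le\frac12e^{-A/10}$ on a set of measure at least $D/\lambda$. In particular $I$ is not empty.

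Completing the square shows that the $j$th term of $G$ is a positive multiple of a normal density with variance
$$\frac{(v_j+1)(V+1)}{V-v_j}\le3(v_j+1).$$
Lemma 2, with $T=A/10$ and $K=O(\lambda)$, therefore gives
$$\sum_{j\in I}\sqrt{v_j+1}\ \ge\ \frac{(D/\lambda)\sqrt A}{C\lambda^{3/2}}=\frac{L^{3/2}}{C\lambda^6}.\tag{13}$$

However, (b) implies that the size $m$ of $I$ satisfies $m\le32B/(sD^2)=L^{b-2+o(1)}$, and that $\sum_{j\in I}v_j^r\le2B$. If $p<3$, the left side of (13) is at most $m\sqrt V\le L^{b-3/2+o(1)}$. If $3\le p<p^*$, Hölder's inequality bounds it by
$$m+m^{1-1/(2r)}(2B)^{1/(2r)}\le L^{b-2+1/r+o(1)}.$$
In both cases the limiting exponent is below $3/2$, contradicting (13). Together with Steps 2 and 3, this proves (9).

*Step 5: inconsistency for $f_0$.* By (8), the bound (9) also holds for samples from $g_0$. Since $\sum_i1/L_i<\infty$, almost surely $\Pi_n\{M_1(g_P)>e^{V/16}\}\to1$ along $n=n_i$. Here $e^{V/16}=n^{\lambda/16}$. It follows that $M_1(g_n)\ge n^{\lambda/16}/2$ for large $i$.

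Suppose that $n^{\lambda/16}/2\le M_1(g)<\infty$. The debiased version of $g$ then gives mass at most $2n^{1-\lambda/16}\to0$ to $\{x\le L\}$, that is, to $\{y\ge1/n\}$. The mass of this set under $f_0$ tends to one. This proves both assertions about the distance to $f_0$.

*Step 6: consistency for $g_0$.* Now $n$ runs over all integers. We use two published results.

Canale and De Blasi (2017, Lemma 1) show that, for a base measure with full support, $g_0$ is in the Kullback–Leibler support of the prior under the following conditions:

* $g_0$ is positive and bounded, with a finite absolute moment of some order greater than two;
* $\log g_0(x)$ and $\log\{g_0(x)/\inf_{|z-x|<1}g_0(z)\}$ are $g_0$-integrable.

These hold because $\phi_2/2\le g_0\le1$ and all moments of $g_0$ are finite.

Given this support property, Ghosal et al. (1999, Theorem 2) give almost sure $L_1$ posterior consistency provided that, for all $\delta,\beta>0$, there are sets of densities whose complements have exponentially small prior probability and which, for large $n$, are covered by $e^{n\beta}$ $L_1$ balls of radius $\delta$.

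As in Shen et al. (2013), we truncate the stick-breaking series. Take $\delta<1$ and $m=\lfloor\xi n/L\rfloor$ with $\xi>0$, and require
$$\sum_{j>m}W_j\le\delta/8,\qquad|\mu_j|\le n,\qquad n^{-1/\kappa}\le v_j\le e^n\qquad(j\le m).$$
By (H1), the complement has prior probability at most $\{c\log(8/\delta)\}^m/m!+Cme^{-n}$, which is exponentially small. Rounding each $W_j$, $\mu_j$ and $\log v_j$, $j\le m$, to a grid of size polynomial in $n$ gives a $\delta$-cover of size at most $e^{CmL}\le e^{C\xi n}$, with $C$ independent of $\xi$. Taking $\xi$ small proves that ${\rm E}_nd_1(g_P,g_0)\to0$ almost surely. By convexity, $d_1(g_n,g_0)\to0$ as well. ∎

## References

Canale, A. and De Blasi, P. Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. *Bernoulli* **23**, 379–404 (2017).

Chae, M., De Blasi, P. and Walker, S.G. Posterior asymptotics in Wasserstein metrics on the real line. *Electronic Journal of Statistics* **15** (2021). arXiv:2003.05599.

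Fabrizi, E. and Trivisano, C. Bayesian estimation of log-normal means with finite quadratic expected loss. *Bayesian Analysis* **7**, 975–996 (2012).

Ghosal, S., Ghosh, J.K. and Ramamoorthi, R.V. Posterior consistency of Dirichlet mixtures in density estimation. *Annals of Statistics* **27**, 143–158 (1999).

Hatjispyros, S.J., Nicoleris, T. and Walker, S.G. Bayesian nonparametric density estimation under length bias. arXiv:1510.06307 (2015).

Jones, M.C. Kernel density estimation for length biased data. *Biometrika* **78**, 511–519 (1991).

Kalai, A.T., Moitra, A. and Valiant, G. Efficiently learning mixtures of two Gaussians. *Proceedings of the 42nd ACM Symposium on Theory of Computing*, 553–562 (2010).

Karlin, S. *Total Positivity*, Vol. I. Stanford University Press (1968).

Li, C., Lin, L. and Dunson, D.B. On posterior consistency of tail index for Bayesian kernel mixture models. *Bernoulli* **25**, 1999–2028 (2019).

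Ma, Y., Wu, Y. and Yang, P. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913 (2024).

Sethuraman, J. A constructive definition of Dirichlet priors. *Statistica Sinica* **4**, 639–650 (1994).

*Sharp Gaussian Approximation on the Line*. Preprint, arXiv:2612.31705 (2026).

Shen, W., Tokdar, S.T. and Ghosal, S. Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* **100**, 623–640 (2013).

Vardi, Y. Nonparametric estimation in the presence of length bias. *Annals of Statistics* **10**, 616–620 (1982).

Walker, S.G. New approaches to Bayesian consistency. *Annals of Statistics* **32**, 2028–2043 (2004).
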